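\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\vt}{\vartheta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\noindent{\bf Proof}: }
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{Res}{Result}
\newtheorem{Lem}{Lemma}

\begin{document}
\begin{center}
{\Large\bf On the least attainable bias for proportional error nonlinear regression models in the limit of small measurement error}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
Abstract
\end{center}

\noindent
The usual estimators for proportional error regression models have biases of order $\sigma^2$, where $\sigma$ measures the relative error. We ask how small the bias can be made when the sample size $n$ is fixed and the errors are independent with a common unknown distribution.

The attainable order turns out to be factorial in $n$. For an exponential curve observed at $n$ distinct points, a smooth function of the rate has an unbiased estimator if and only if it is a polynomial of degree less than $n!$. For every other smooth function, the least worst-case bias over all estimators has exact order $\sigma^{n!}$. For a nonlinear curve with $q$ shape parameters, polynomials in the residuals reduce the bias to $O(\sigma^K)$ without changing the first order variance. Here $K=(n!)^{1/q+o(1)}$ for almost every design, and for every design with distinct doses in the saturating exponential model.

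The exponent $1/q$ is optimal if quantities that depend on the error distribution are also to be estimated. For an analytic function of the shape parameters alone, either a polynomial in the log responses is exactly unbiased or the bias cannot be removed beyond a finite order. The results are illustrated with the equivalent dose of thermoluminescence dating.

\section{Introduction}

The small $\sigma$ asymptotics of Kadane \cite{kadane} suit experiments that yield a few accurate measurements. Lockhart and Navaratna \cite{LN} applied them to the proportional error models of thermoluminescence dating. They found that maximum likelihood, quasi likelihood, weighted least squares and data weighted least squares agree to order $\sigma$, and are separated by biases of order $\sigma^2$. Such a bias can be estimated from the residuals and subtracted. Later terms involve ever more moments of the errors, and products of moments, all of which must be estimated from the same $n$ observations. We ask where this process ends.

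One might expect it to end near order $n$, because a sample of size $n$ gives unbiased estimates of the powers of a mean only up to the $n$th (Halmos \cite{halmos}). This barrier is real for some parameters, as we note in Section~\ref{conclude}. It does not apply to the shape parameters or to the scale parameter itself. For example, the least bias for a half-life measured at $n$ distinct times has exact order $\sigma^{n!}$.

Box \cite{box} and Cook, Tsai and Wei \cite{cook} computed the leading bias term in nonlinear regression. Corrections of arbitrary order are available when the noise distribution is known (Koltchinskii and Zhilova \cite{KZ}), and as expansions in $1/n$ for large samples (Withers and Nadarajah \cite{WN}). The work closest to our correction is that of Pukelsheim \cite{puk} and McCullagh and Pregibon \cite{MP}. They estimate cumulants without bias from the residuals of a linear model, with formulae up to degree four. Lei and Wooldridge \cite{LW} review and extend the descriptions of unbiased estimators of the coefficients of a linear model. We know of no earlier result on the highest attainable order for a fixed design and an unknown error distribution.

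Section~\ref{model} gives the notation and a lower bound that applies to all estimators. Section~\ref{exact} finds the exact order for log-linear curves. Section~\ref{correct} constructs corrections for general curves, and Section~\ref{limits} shows where correction must stop. Section~\ref{example} contains two worked examples, and Section~\ref{conclude} discusses what remains open.

\section{Proportional error model and least attainable bias}
\label{model}

We consider the model with a scale parameter that appears in Result 2 of \cite{LN},
\[
y_i=\theta_1 f^*(x_i,\vt)(1+\sigma\epsilon_i),\qquad i=1,\dots,n .
\]
Here $f^*$ is positive and smooth (that is, $C^\infty$), and $\vt$ is a vector of $q\ge1$ shape parameters, with $n>q+1$. We take $\theta_1\in[1/2,2]$ and $\vt$ in a closed ball $\Theta$. The mean vector is assumed to be a one-to-one function of $(\theta_1,\vt)\in(0,\infty)\times\Theta$ with derivative of full rank. The $\epsilon_i$ are independent and have a common unknown distribution $F$ on $[-1,1]$ with mean zero. Thus $\sigma$ bounds the relative error.

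Put $z_i=\log y_i$, $\eta_i(\vt)=\log f^*(x_i,\vt)$ and $u_i=\log(1+\sigma\epsilon_i)$, so that
\[
z=(\log\theta_1)\one+\eta(\vt)+u .
\]
Let $J_i\in\R^q$ be the gradient of $\eta_i$. The space of contrasts and the residual space are
\[
V=\Big\{\xi\in\R^n:\sum\xi_i=0\Big\},\qquad N_\vt=\Big\{\xi\in V:\sum\xi_iJ_i=0\Big\}.
\]

A {\em target} is a smooth function $h(\vt,u)$ that is symmetric in $u_1,\dots,u_n$ and unchanged when a constant is added to all of them. The quantity to be estimated is $Eh(\vt,u)$. The main case is a function of the shape parameters, $h=\psi(\vt)$. The bias and the mean squared error of a smooth scale invariant estimator of $\psi$ also have this form. The {\em least attainable bias} is
\[
b_h(\sigma)=\inf_T\ \sup_{\theta_1,\vt,F}\ |ET(z)-Eh(\vt,u)| .
\]
The infimum is over all Borel functions $T$ that are integrable throughout the model. They need not be smooth or invariant, and they may depend on $\sigma$. All bounds below are for sufficiently small $\sigma$, with positive constants $c,C$ that do not depend on $\sigma$.

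Since the errors are identically distributed, $ET$ depends on $T$ only through the average over permutations $\pi$,
\[
T^\circ(\vt,u)=\frac1{n!}\sum_\pi T(\eta(\vt)+\pi u).
\]

\subsection{A lower bound for the bias}

Let $\A$ be the ring of symmetric polynomials in $\xi=(\xi_1,\dots,\xi_n)$, and let $\A_+$ consist of those without constant term. We use the classical fact that $\R[\xi]$ is a free $\A$-module with a homogeneous basis $R_1,\dots,R_{n!}$. For a multi-index $\nu$, define
\[
B_\nu(\vt,\xi)=e^{-\xi\cdot\eta(\vt)}\,\partial_\vt^\nu e^{\xi\cdot\eta(\vt)} .
\]
This is a polynomial in $\xi$ of degree at most $|\nu|$. For smooth $T$, the chain rule reads
\begin{equation}\label{chain}
\partial_\vt^\nu\{T(\eta(\vt)+u)\}=[B_\nu(\vt,\partial)T](\eta(\vt)+u).
\end{equation}

A {\em relation of degree $d$} at $\vt$ is a finite family of polynomials $\lambda_\nu\in\A$, of degree at most $d$, with $\sum_\nu\lambda_\nu B_\nu(\vt,\cdot)=0$. For fixed bounds on $d$ and $|\nu|$, the relations form the kernel of a matrix that is smooth in $\vt$. Call an interior point of $\Theta$ {\em regular} if each of these countably many matrices has constant rank near it. Regular points are dense, by Baire's theorem.

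\begin{Lem}\label{lower}
Let $(\lambda_\nu)$ be a relation of degree $d$ at a regular point $\vt_0$. If
$\sum_\nu[\lambda_\nu(\partial_u)\partial_\vt^\nu h](\vt_0,0)\ne0$,
then $b_h(\sigma)\ge c\sigma^d$.
\end{Lem}

\pf Let $T$ have worst-case bias $\Delta$, and put $D=T^\circ-h$ and $\delta=\sigma/4$. Let $u_1,\dots,u_n$ be a sample from any distribution $G$ on $[-\delta,\delta]$. Then $\eta(\vt)+u$ follows our model, with $\theta_1=Ee^{u_1}$ and $1+\sigma\epsilon_i=e^{u_i}/\theta_1$. Hence $|\int D(\vt,\cdot)\,dG^n|\le\Delta$.

For fixed $u\in[-\delta,\delta]^n$, let $G_S$ be the empirical distribution of $(u_i)_{i\in S}$. Inclusion and exclusion gives
\[
n!\,D(\vt,u)=\sum_{\emptyset\ne S\subset\{1,\dots,n\}}(-1)^{n-|S|}|S|^n\int D(\vt,\cdot)\,dG_S^n .
\]
Therefore $|D|\le C\Delta$ on $\Theta\times[-\delta,\delta]^n$. Taking $G$ uniform also shows that $T$ is integrable on each cube $\eta(\vt)+[-\delta,\delta]^n$.

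By regularity, the relation extends to relations $\lambda_\nu(\vt,\cdot)$ of degree $d$ that are smooth in $\vt$ on a neighbourhood $U$ of $\vt_0$. Put $L=\sum_\nu\lambda_\nu(\vt,\partial_u)\partial_\vt^\nu$. By (\ref{chain}), $L$ annihilates $T(\eta(\vt)+u)$ when $T$ is smooth. By approximation in $L^1$, it does so for our $T$ in the sense of distributions on $U\times(-\delta,\delta)^n$. Since $L$ commutes with permutations of $u$, we get $LT^\circ=0$.

Choose a test function $\varphi$ on $U$ with $\int\varphi(\vt)(Lh)(\vt,0)\,d\vt\ne0$. Choose a smooth probability density $\chi$ supported in $(-1,1)^n$, and put $\chi_\delta(u)=\delta^{-n}\chi(u/\delta)$. The adjoint $L^*$ takes at most $d$ derivatives in $u$, so
\[
\Big|\iint\varphi\chi_\delta\,Lh\Big|=\Big|\iint D\,L^*(\varphi\chi_\delta)\Big|\le C\Delta\,\delta^{-d}.
\]
The left side does not involve $T$ and has a nonzero limit as $\delta\to0$. \done

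Eliminating the unknown function $T$ in this way is a form of the differencing argument used in characterization theorems \cite{KLR}.

\section{The exact order for log-linear curves}
\label{exact}

Suppose that $q=1$ and $\eta_i(\vt)=a_i+\vt x_i$, with known $a_i$. This covers exponential curves, power curves and the comparison of two groups. Let $M$ be the number of distinct rearrangements of $x=(x_1,\dots,x_n)$. Then $M=n!$ for distinct design points, and $M=\binom n{n_1}$ for two groups of sizes $n_1$ and $n-n_1$.

\begin{Res}\label{loglin}
If $\psi$ is a polynomial of degree less than $M$, then $\psi(\vt)$ has an exactly unbiased estimator. For every other smooth function $\psi$ on $\Theta$,
\[
c\sigma^M\le b_\psi(\sigma)\le C\sigma^M .
\]
\end{Res}

\pf We may subtract $a_i$ from $z_i$, so assume $a_i=0$. Since $x$ is not constant, we can choose $v\in V$ whose inner products with the $M$ rearrangements of $x$ are distinct and nonzero. Equivalently, $v$ has rearrangements $v^{(1)},\dots,v^{(M)}$ for which the numbers $s_j=v^{(j)}\cdot x$ are distinct and nonzero. Then
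\[
\hat\vt_j=v^{(j)}\cdot z/s_j=\vt+e_j/s_j ,
\]
and every $e_j=v^{(j)}\cdot u$ has the same distribution as $e=v\cdot u$. Extend $\psi$ smoothly to $\R$ and put
\begin{equation}\label{rich}
T=\sum_{j=1}^M c_j\,\psi(\hat\vt_j),\qquad c_j=\prod_{l\ne j}\frac{s_j}{s_j-s_l}.
\end{equation}
The $c_j$ are the Lagrange weights for extrapolating from the nodes $1/s_j$ to $0$. Thus $\sum c_j=1$ and $\sum c_js_j^{-k}=0$ for $0<k<M$. Taylor's formula now gives
\[
ET=E\sum_jc_j\,\psi(\vt+e/s_j)=\psi(\vt)+O(\sigma^M),
\]
with no remainder for a polynomial of degree less than $M$.

For the lower bound, note that $B_k=(x\cdot\xi)^k$. Write
\[
\prod_{x'}(t-x'\cdot\xi)=\sum_{k=0}^M\lambda_k(\xi)t^k ,
\]
where the product is over the distinct rearrangements of $x$. The $\lambda_k$ are symmetric, and setting $t=x\cdot\xi$ shows that they form a relation of degree $M$. Also $\lambda_M=1$ and $\lambda_k(0)=0$ for $k<M$. Lemma~\ref{lower} applies at any regular point where $\psi^{(M)}\ne0$. \done

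The estimator (\ref{rich}) is a Richardson extrapolation in the noise level, as in simulation extrapolation \cite{simex}. No noise has to be added here, because the design itself supplies $M$ known multiples of one unknown error distribution. Rearranged contrasts with a common distribution are used for testing by Lei and Bickel \cite{LB}.

\section{Bias correction for general curves}
\label{correct}

\subsection{Correction by polynomials in the residuals}

Let $K(\vt)$ be the least degree of a symmetric polynomial that vanishes on $N_\vt$ but not on $V$, and let $K=\min_{\vt\in\Theta}K(\vt)$. Let $\hat\vt$ and $r$ be the estimate and the residual vector from the least squares fit of $(\log\theta_1)\one+\eta(\vt)$ to $z$. They are smooth functions of $z$ near the model surface, and do not change when the responses are rescaled.

\begin{Res}\label{upper}
For every target $h$ there is a smooth estimator $T$, not depending on $\sigma$, whose bias is $O(\sigma^K)$ uniformly in $\theta_1$, $\vt$ and $F$. For $h=\psi(\vt)$ it satisfies $T=\psi(\hat\vt)+O(|r|^2)$. Bias $O(\sigma^K)$ is also attainable for $\theta_1^a\psi(\vt)$, for $a=1,\dots,n$.
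\end{Res}

\pf Let $\Pi_\vt$ be the orthogonal projection on $N_\vt$. Let $\mathcal P_k$ be the space of symmetric forms of degree $k$ in $u$ that are unchanged by adding a constant to all coordinates. Define $\Lambda_\vt:\mathcal P_k\to\mathcal P_k$ by
\[
(\Lambda_\vt Q)(u)=\frac1{n!}\sum_\pi Q(\Pi_\vt\pi u).
\]
Identify forms with symmetric tensors and use the Euclidean inner product. Then $Q\mapsto Q\circ\Pi_\vt$ is an orthogonal projection and permutations are isometries. So for $Q\in\mathcal P_k$,
\[
\langle\Lambda_\vt Q,Q\rangle=\langle Q\circ\Pi_\vt,Q\rangle=\|Q\circ\Pi_\vt\|^2 .
\]
For $k<K$ this is positive unless $Q=0$. Hence $\Lambda_\vt$ is invertible, with a smooth inverse, on a neighbourhood of $\Theta$.

At $z=\eta(\vt)+u$ we have $\hat\vt=\vt+O(|u|)$ and $r=\Pi_\vt u+O(|u|^2)$. Start with $T_0=h(\hat\vt,0)$. Let $1\le k<K$, and suppose that $T_{k-1}$ is smooth and scale invariant, with $T_{k-1}^\circ-h=O(|u|^k)$. Then
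\[
T_{k-1}^\circ-h=P_k(\vt,u)+O(|u|^{k+1}),
\]
where $P_k(\vt,\cdot)\in\mathcal P_k$ depends smoothly on $\vt$. Put
\[
Q_k(\vt,\cdot)=\Lambda_\vt^{-1}P_k(\vt,\cdot),\qquad T_k=T_{k-1}-Q_k(\hat\vt,r).
\]
The subtracted term has permutation average $P_k+O(|u|^{k+1})$, so $T_k^\circ-h=O(|u|^{k+1})$. Take $T=T_{K-1}$, cut off smoothly away from the model surface. Since $\mathcal P_1=\{0\}$, there is no correction linear in $r$.

For the last assertion, let $U_a(u)$ be the average of $\exp(\sum_{i\in S}u_i)$ over the sets $S$ of size $a$, so that $EU_a=1$. With bars denoting arithmetic means, construct $T$ for the target $h=\psi(\vt)e^{-a\bar\eta-a\bar u}U_a(u)$. Then $e^{a\bar z}T$ has expectation $\theta_1^a\psi(\vt)+O(\sigma^K)$. \done

The estimator of $\psi$ agrees to order $\sigma$ with the four estimators of \cite{LN}. It is bounded, and we may set it to $0$ when some $y_i\le0$. Then $|T^\circ-\psi|\le C\max_i|\sigma\epsilon_i|^K$ for all $\epsilon$. Its bias is therefore also $O(\sigma^K)$ for unbounded errors with a finite $K$th moment, including normal errors.

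\subsection{The size of $K$}

A symmetric polynomial that vanishes on $N_\vt$ vanishes on all its permuted copies. This forces its degree to be large.

\begin{Res}\label{size}
\begin{enumerate}
\item[(a)] Let $q=1$, and let $(J_1,\dots,J_n)$ have $M$ distinct rearrangements. Then $K(\vt)\ge M/2$. Unless the $J_i$ are placed symmetrically about their mean, $K(\vt)\ge M$.

\item[(b)] Let $f^*$ be real analytic, with $x$ in an open interval $I$. Suppose that at $\vt_0$ the constant $1$ and the $q$ components of $\nabla_\vt\log f^*$ are linearly independent functions of $x$. Then for almost every design in $I^n$, and for $\Theta$ a small enough ball about $\vt_0$,
\[
K\ge\big(\lfloor (n-1)/q\rfloor-1\big)! .
\]

\item[(c)] Let $f^*=1-\exp\{-(x+\alpha_2)/\alpha_3\}$ with $\alpha_3>0$. Set aside three observations at distinct doses, and let $d_j$ be the least number of distinct doses among any $j$ of the others. Let $a_j$ be the least nonnegative integer with $\binom{a_j+2}2>d_j$, and put
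\[
\mu_0=1,\qquad \mu_j=\lceil(a_j+1)\mu_{j-1}/2\rceil .
\]
Then $K\ge\mu_{n-3}$. In particular, every design with $n$ distinct doses has
\[
K\ge\{(n-2)!/3^{\,n-3}\}^{1/2}.
\]
\end{enumerate}
\end{Res}

\pf In (a), $N_\vt$ is the hyperplane of $V$ with normal vector $(J_i-\bar J)_{i\le n}$. Two rearrangements of this vector give the same hyperplane only if they agree up to sign. A nonzero polynomial that vanishes on $k$ distinct hyperplanes has degree at least $k$. Parts (b) and (c) are proved in the Appendix. \done

\section{Limits of bias correction}
\label{limits}

\subsection{Functions of the shape parameters}

A polynomial $H$ is {\em harmonic} for the symmetric group if $P(\partial)H=0$ for all $P\in\A_+$. Such polynomials form the orthogonal complement of the ideal $\A_+\R[\xi]$, which is a space of dimension $n!$. Their mean value property, used below, is classical; see Steinberg \cite{steinberg}.

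\begin{Res}\label{dich}
Let $\eta$ and $\psi$ be real analytic near $\Theta$.
\begin{enumerate}
\item[(a)] Either some polynomial in $\log y_1,\dots,\log y_n$ is exactly unbiased for $\psi(\vt)$, or $b_\psi(\sigma)\ge c\sigma^d$ for some finite $d$.
\item[(b)] Suppose that the functions $\eta_i-\eta_n$, $i<n$, are algebraically independent. If $\psi=H\circ\eta$ with $H$ harmonic, then $H(z)$ is exactly unbiased. Otherwise $b_\psi(\sigma)\ge c\sigma^{d}$ with $d=n!\,(n!+1)/2$.
\end{enumerate}
\end{Res}

\pf We first note that a polynomial $T$ is exactly unbiased if
\begin{equation}\label{unb}
[P(\partial)T](\eta(\vt))=P(0)\psi(\vt)\qquad\mbox{for all }P\in\A,\ \vt\in\Theta .
\end{equation}
Indeed, $\sum_\pi(\pi u\cdot\xi)^k$ lies in $\A_+$ for each $u$ and each $k\ge1$. Taylor's formula then gives $T^\circ(\vt,u)=\psi(\vt)$ for all $u\in\R^n$.

(a) Fix a regular point $\vt_0$, and let $\mathcal B$ be the $\A$-submodule of $\R[\xi]$ generated by the $B_\nu(\vt_0,\cdot)$. Suppose that the second alternative fails. By Lemma~\ref{lower}, the formula
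\[
\ell\Big(\sum\lambda_\nu B_\nu(\vt_0,\cdot)\Big)=\sum\lambda_\nu(0)\,\partial^\nu\psi(\vt_0)
\]
gives a well defined linear functional on $\mathcal B$. It vanishes on $\A_+\mathcal B$.

The ring $\A$ is Noetherian and $\R[\xi]$ is a finite $\A$-module. The Artin--Rees lemma therefore gives $\mathcal B\cap\A_+^j\R[\xi]\subset\A_+\mathcal B$ for some $j$. The ideal $\A_+^j\R[\xi]$ contains all forms of sufficiently high degree. Hence $\ell$ extends to a functional on $\R[\xi]$ that vanishes on all such forms. Any such functional is $Q\mapsto[Q(\partial)T](\eta(\vt_0))$ for a polynomial $T$. By (\ref{chain}), the two sides of (\ref{unb}) then have the same derivatives at $\vt_0$. They are analytic, so they are equal.

(b) The first claim follows from (\ref{unb}). For the second, put $M=n!$ and let $H_1,\dots,H_M$ be a basis of the harmonic polynomials. They are annihilated by $\sum\partial_i$, so they are polynomials in the differences $z_i-z_n$. If $\psi$ is not of the stated form, the entries of
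\[
g=(H_1\circ\eta,\dots,H_M\circ\eta,\psi)
\]
are therefore linearly independent.

We use the standard argument for generalized Wronskians (compare Roth \cite{roth}). Over the field of quotients of analytic functions, the span of $\{\partial^\nu g:|\nu|\le j\}$ grows with $j$ until it becomes constant. It cannot become constant below dimension $M+1$, since all Taylor coefficients of $g$ at a point would then lie in a hyperplane. So there are $\nu_0,\dots,\nu_M$ with $|\nu_j|\le j$ such that $W=\det(\partial^{\nu_j}g)_j$ is not identically zero. Choose a regular point $\vt_0$ with $W(\vt_0)\ne0$.

Write $B_{\nu_j}(\vt_0,\cdot)=\sum_lC_{jl}R_l$, where $C_{jl}\in\A$ has degree at most $j$. Let $\lambda_j$ be $(-1)^j$ times the determinant of the $(M+1)\times M$ matrix $(C_{jl})$ with row $j$ removed. Then $\sum_j\lambda_jC_{jl}=0$ for each $l$. The $\lambda_j$ thus form a relation of degree $M(M+1)/2$. By (\ref{chain}) and harmonicity,
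\[
\partial^{\nu_j}(H_k\circ\eta)(\vt_0)=\sum_lC_{jl}(0)\,[R_l(\partial)H_k](\eta(\vt_0)).
\]
Expanding $W$ along its last column gives
\[
W(\vt_0)=\pm\det\big([R_l(\partial)H_k](\eta(\vt_0))\big)_{l,k}\ \sum_j\lambda_j(0)\,\partial^{\nu_j}\psi(\vt_0).
\]
The last sum is therefore nonzero, and Lemma~\ref{lower} applies. \done

Part (b) applies to the saturating exponential with distinct doses. Write $\eta_i=\log(1-\rho e^{-\kappa x_i})$, with $\rho=e^{-\alpha_2/\alpha_3}$ and $\kappa=1/\alpha_3$. Continuation in $\rho$ around the distinct points $e^{\kappa x_i}$ adds arbitrary integer multiples of $2\pi\sqrt{-1}$ to the separate $\eta_i$. So they satisfy no polynomial equation. Any polynomial in $\eta$ stays bounded as $\rho\to0$, whereas the dose intercept $\alpha_2=-\kappa^{-1}\log\rho$ does not. Combining Results \ref{upper}--\ref{dich}, we obtain
\[
c\,\sigma^{(n!)^2}\le b_{\alpha_2}(\sigma)\le C\,\sigma^{\sqrt{(n-2)!/3^{n-3}}}.
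\]

\subsection{General targets}

Let $K^*$ be the largest integer $k$ such that $b_h(\sigma)=O(\sigma^k)$ for every target $h$.

\begin{Res}\label{exponent}
In every model, $K\le K^*\le n(n!)^{1/q}$. Consequently, under Result~\ref{size}(b), or under Result~\ref{size}(c) with distinct doses, both $K$ and $K^*$ equal $(n!)^{1/q+o(1)}$ as $n\to\infty$ with $q$ fixed.
\end{Res}

\pf The first inequality is Result~\ref{upper}. For the second, put $k=\lfloor n(n!)^{1/q}\rfloor$ and fix a regular point $\vt_0$. Number the observations so that $J_1,\dots,J_q$ are linearly independent at $\vt_0$.

Let $\mathcal E=e^{\xi\cdot\eta(\vt)}$. Solving the equations $\nabla_\vt\mathcal E=(\sum\xi_iJ_i)\mathcal E$ near $\vt_0$ gives $\xi_i\mathcal E=D_i\mathcal E$ for every $i$. Here $D_i$ is a combination of the $\partial/\partial\vt_j$ and of $\xi_{q+1},\dots,\xi_n$, with coefficients smooth in $\vt$. These operators commute with multiplication by the $\xi_j$, so $\xi^\omega\partial_\vt^\nu\mathcal E=\partial_\vt^\nu D^\omega\mathcal E$ for each multi-index $\omega$.

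It follows that for $|\omega|\le k$ and $|\nu|\le l$, each $\xi^\omega B_\nu(\vt_0,\cdot)$ is a linear combination of products $Q\,B_{\nu'}(\vt_0,\cdot)$. In these products, $|\nu'|\le l+k$ and $Q$ is a monomial of degree at most $k$ in $\xi_{q+1},\dots,\xi_n$. They span a space of dimension at most
\[
\binom{k+n-q}{n-q}\binom{l+k+q}{q}.
\]
On the other hand, since $\R[\xi]$ has a homogeneous $\A$-basis of size $n!$, the families $(\lambda_\nu)_{|\nu|\le l}$ of symmetric polynomials of degree at most $k$ form a space of dimension at least
\[
\frac1{n!}\binom{k+n}{n}\binom{l+q}{q}.
\]
As $l\to\infty$, the ratio of the second number to the first tends to
\[
\frac1{n!}\prod_{j=n-q+1}^n\frac{k+j}{j}\ \ge\ \frac{(1+k/n)^q}{n!}\ >\ 1 .
\]
So there is a nonzero relation of degree $k$ at $\vt_0$.

After dividing it by a power of $\sum\xi_i$, we may assume that some $\lambda_\nu$ does not vanish on $V$. Let $P$ be the composition of this $\lambda_\nu$ with the orthogonal projection on $V$, and take the target $h=(\vt-\vt_0)^\nu P(u)$. The sum in Lemma~\ref{lower} equals $\nu!\,[P(\partial)P](0)$, which is positive. Hence $b_h(\sigma)\ge c\sigma^k$. The last assertion follows from Stirling's formula. \done

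\section{Worked examples}
\label{example}

{\em An exponential curve at three points.} Take $f^*=e^{\vt x}$ and $x=(-1,0,1)$, so that $M=6$. The six rearrangements $v^{(j)}$ of $(-4,-1,5)$ give the following values in (\ref{rich}).
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$s_j$ & $\pm3$ & $\pm6$ & $\pm9$\\ \hline
$c_j$ & $1/48$ & $-8/15$ & $81/80$\\ \hline
\end{tabular}
\end{center}
With $e=-4u_1-u_2+5u_3$, the bias of $T$ is
\[
\frac{\psi^{(6)}(\vt)\,E(e^6)}{6!\cdot162^2}+O(\sigma^7).
\]
Moreover $\sum c_j\hat\vt_j=(z_3-z_1)/2$, so $T$ has the same first order variance as the estimators of \cite{LN}. Thus one residual degree of freedom removes the bias through order $\sigma^5$ for every error distribution. By Result~\ref{loglin}, no estimator does better in order unless $\psi$ is a polynomial of degree at most five.

\medskip\noindent
{\em The partial bleach method.} Two saturating exponentials $\alpha_1g_1(x)$ and $\beta_1g_2(x)$ are fitted to two sets of observations with a common error distribution. The equivalent dose is determined by the point $\gamma$ where they cross. We assume a transversal crossing at a nonzero response. We take the sample sizes $16$ and $13$ of \cite{LN}, and suppose for illustration that the doses within each set are distinct. The scale parameter is $\alpha_1$, and the five shape parameters include $\tau=\log(\beta_1/\alpha_1)$.

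For distinct doses, the numbers $\mu_1,\dots,\mu_{13}$ of Result~\ref{size}(c) are
\[
1,\ 1,\ 2,\ 3,\ 5,\ 10,\ 20,\ 40,\ 80,\ 200,\ 500,\ 1250,\ 3125 .
\]
The separate curves therefore have $K\ge3125$ and $K\ge200$. For the joint model, $N_\vt=N_1\oplus N_2\subset V_1\oplus V_2$, where the subscripts refer to the two sets. Let $P$ be symmetric, of degree less than $200$, and zero on $N_\vt$. Applying the two separate bounds in turn shows that $P$ vanishes on $V_1\oplus N_2$, and then on $V_1\oplus V_2$. This last space is a hyperplane of $V$ with $\binom{29}{13}$ distinct permuted copies, so $P$ vanishes on $V$. Hence $K\ge200$ for the joint model.

If only $\tau$ varies, we are in the two-group case of Result~\ref{loglin}, with $g_1(\gamma)=e^\tau g_2(\gamma)$. Here $\gamma$ is not constant in $\tau$. If it were a polynomial in $\tau$, it would take every complex value. Then $g_1$ and $g_2$ would have the same complex zeros and would coincide, contrary to transversality. We conclude that
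\[
c\,\sigma^{\binom{29}{13}}\le b_\gamma(\sigma)\le C\,\sigma^{200}.
\]

\section{Concluding remarks and discussion}
\label{conclude}

The factorial orders depend on what is estimated. Suppose that $y_i/f^*(x_i,\vt)$ equals $1+\sigma/2$ with probability $t$ and equals $1$ otherwise, so that $\theta_1=1+t\sigma/2$. As in \cite{halmos}, the expectation of any estimator is a polynomial in $t$ of degree at most $n$. Taking an $(n+1)$th difference in $t$ shows that every estimator of $\log\theta_1$ or $1/\theta_1$ has worst-case bias at least $c\sigma^{n+1}$. In contrast, Result~\ref{upper} gives bias $O(\sigma^K)$ for $\theta_1$ and for the mean response at any dose.

Our results concern the limit $\sigma\to0$ with $n$ fixed. We have not bounded the constants as $n$ grows, and they may be very large. We do not claim that corrections of very high order improve the mean squared error at a given $\sigma$. The corrections also rely on the errors being identically distributed.

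We have found the exact order for log-linear curves with one shape parameter, and the exact exponent of $n!$ for general targets. For a given function of the shape parameters of a general curve, a gap remains. When Result~\ref{dich}(b) and the bounds of Result~\ref{exponent} apply, its order is either infinite or lies between $(n!)^{1/q-o(1)}$ and $(n!)^2$. We do not know its exact value.

\section*{Appendix}

Here we prove parts (b) and (c) of Result~\ref{size}. Put $m=n-q-1$, and suppose that $J_{m+1},\dots,J_n$ are affinely independent. Subtracting a common vector from all the $J_i$ does not change $N_\vt$, so we may assume $J_n=0$. Then $\xi_1,\dots,\xi_m$ and $t=-\sum_{i>m}\xi_iJ_i\in\R^q$ are linear coordinates on $V$. A symmetric polynomial that vanishes on $N_\vt$ but not on $V$ gives a nonzero polynomial $P(t,\xi_1,\dots,\xi_m)$ such that
\begin{equation}\label{van}
P\Big(\sum_{i\le m}\xi_iJ_{\pi(i)},\ \xi_1,\dots,\xi_m\Big)=0
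\end{equation}
for every permutation $\pi$ of $\{1,\dots,m\}$. We bound the degree of $P$ from below.

\medskip\noindent
{\bf Proof of (b)}: Write $J(x)=\nabla_\vt\log f^*(x,\vt_0)$. By linear independence and analyticity, $J_{m+1},\dots,J_n$ are affinely independent for almost every design. Put $k=\lfloor(n-1)/q\rfloor-1$, so that $qk\le m$.

Say that $(x,\xi)$ is good if no nonzero polynomial on $\R^q$ of degree less than $k!$ vanishes on the set
\[
S(x,\xi)=\Big\{\sum_{i\le m}\xi_iJ(x_{\pi(i)})\Big\}_\pi .
\]
Goodness means that an evaluation matrix has full column rank, and it is unaffected by translating or scaling the set. The minors of this matrix are analytic in $x$ and polynomial in $\xi$. If one good pair exists, then for almost every $x$, almost every $\xi$ is good. Choosing such a $\xi$ with $P(\cdot,\xi)\ne0$, we get $\deg P\ge k!$ from (\ref{van}).

To find a good pair, note that the components of $J'$ are linearly independent functions. Choose $\zeta_1,\dots,\zeta_q\in I$ with $J'(\zeta_1),\dots,J'(\zeta_q)$ linearly independent. Take $q$ disjoint blocks of $k$ indices, and in block $j$ put $x_i=\zeta_j+\varepsilon w_i$. Choose $w$ and $\xi$ so that, within each block, the sums $\sum\xi_iw_{\pi(i)}$ take $k!$ distinct values.

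Consider only the permutations that act within the blocks. After translation and division by $\varepsilon$, the corresponding points of $S(x,\xi)$ converge as $\varepsilon\to0$ to a grid with $k!$ points in each of the directions $J'(\zeta_j)$. No nonzero polynomial of degree less than $k!$ vanishes on such a grid. So $(x,\xi)$ is good for small $\varepsilon$.

Finally, $K(\vt)\ge k!$ is equivalent to the invertibility of finitely many of the maps $\Lambda_\vt$, so it persists near $\vt_0$. \done

\noindent
{\bf Proof of (c)}: We use Chudnovsky's inequality \cite[Proposition 3.1]{HH}. If $a$ is the least degree of a nonzero polynomial that vanishes on a finite set in the plane, then a nonzero polynomial with multiplicity at least $\mu$ at each point of the set has degree at least $(a+1)\mu/2$.

Use the parameters $\rho,\kappa$ of Section~\ref{limits}. Up to an invertible linear map, $J(x)=(1,x)/(e^{\kappa x}-\rho)$. If $Q\ne0$ has degree at most $a$, then $(e^{\kappa x}-\rho)^aQ(J(x))$ is a nonzero polynomial of total degree at most $a$ in $x$ and $e^{\kappa x}$. By Rolle's theorem, such a function has at most $\binom{a+2}2-1$ real zeros.

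This has two consequences. First, any three distinct doses give affinely independent $J_i$, so (\ref{van}) holds with $m=n-3$. Second, a nonzero polynomial that vanishes at $j$ of the points $J_1,\dots,J_m$ has degree at least $a_j$. The same holds after translating all the $J_i$.

Put $P_m=P$. For $j=m,\dots,1$, divide $P_j$ by the highest possible power of $\xi_j$ to get $\tilde P_j$, and obtain $P_{j-1}\ne0$ by setting $\xi_j=0$ in $\tilde P_j$. We claim that $P_j$, as a polynomial in $t$, has multiplicity at least $\mu_{m-j}$ at $t=\sum_{i\le j}\xi_iJ_{\pi(i)}$, for all $\pi$ and all $\xi_1,\dots,\xi_j$. For $j=m$ this is (\ref{van}).

Assume the claim for $j$. By continuity it also holds for $\tilde P_j$. Fix $\pi$ and $\xi_1,\dots,\xi_{j-1}$, put $t_0=\sum_{i<j}\xi_iJ_{\pi(i)}$, and let
\[
G(w,\varepsilon)=\tilde P_j(t_0+w,\xi_1,\dots,\xi_{j-1},\varepsilon).
\]
If $G=0$ there is nothing to prove. Otherwise let $G_k$ be its nonzero homogeneous part of least degree $k$ in $(w,\varepsilon)$.

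For each of the $m-j+1$ indices $l\le m$ outside $\{\pi(1),\dots,\pi(j-1)\}$, the $w$-derivatives of $G$ of order less than $\mu_{m-j}$ vanish on the line $w=\varepsilon J_l$. This line passes through the origin, so the same is true of $G_k$. The nonzero polynomial $G_k(w,1)$ thus has degree at most $k$ and multiplicity at least $\mu_{m-j}$ at each of these $J_l$. Chudnovsky's inequality gives $k\ge\mu_{m-j+1}$. Since $G(w,0)$ vanishes to order at least $k$ at $w=0$, the claim holds for $j-1$.

For $j=0$, the nonzero polynomial $P_0(t)$ has multiplicity at least $\mu_m$ at the origin. Hence $\deg P\ge\mu_m$.

For distinct doses, $d_j=j$, so $a_j\ge1$ and $(a_j+1)(a_j+2)\ge2(j+1)$. Since $a_j+2\le\frac32(a_j+1)$, we get $(a_j+1)/2\ge\{(j+1)/3\}^{1/2}$. Multiplying over $j\le n-3$ gives the stated bound. \done

\begin{thebibliography}{99}
\bibitem{box} Box, M. J. (1971). Bias in nonlinear estimation. {\em J. Roy. Statist. Soc. B} 33, 171--201.
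\bibitem{simex} Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. {\em J. Amer. Statist. Assoc.} 89, 1314--1328.
\bibitem{cook} Cook, R. D., Tsai, C.-L. and Wei, B. C. (1986). Bias in nonlinear regression. {\em Biometrika} 73, 615--623.
\bibitem{halmos} Halmos, P. R. (1946). The theory of unbiased estimation. {\em Ann. Math. Statist.} 17, 34--43.
\bibitem{HH} Harbourne, B. and Huneke, C. (2013). Are symbolic powers highly evolved? {\em J. Ramanujan Math. Soc.} 28A, 247--266. arXiv:1103.5809.
\bibitem{kadane} Kadane, J. B. (1971). Comparison of $k$-class estimators when the disturbances are small. {\em Econometrica} 39, 723--737.
\bibitem{KLR} Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1973). {\em Characterization Problems in Mathematical Statistics}. Wiley.
\bibitem{KZ} Koltchinskii, V. and Zhilova, M. (2018). Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767.
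\bibitem{LB} Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. {\em Biometrika} 108, 397--412.
\bibitem{LW} Lei, L. and Wooldridge, J. (2022). What estimators are unbiased for linear models? arXiv:2212.14185.
\bibitem{LN} Lockhart, R. A. and Navaratna, C. W. (2019). On comparison of estimators for proportional error nonlinear regression models in the limit of small measurement error. arXiv:1911.09680.
\bibitem{MP} McCullagh, P. and Pregibon, D. (1987). $k$-statistics and dispersion effects in regression. {\em Ann. Statist.} 15, 202--219.
\bibitem{puk} Pukelsheim, F. (1980). Multilinear estimation of skewness and kurtosis in linear models. {\em Metrika} 27, 103--113.
\bibitem{roth} Roth, K. F. (1955). Rational approximations to algebraic numbers. {\em Mathematika} 2, 1--20.
\bibitem{steinberg} Steinberg, R. (1964). Differential equations invariant under finite reflection groups. {\em Trans. Amer. Math. Soc.} 112, 392--400.
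\bibitem{WN} Withers, C. S. and Nadarajah, S. (2010). Nonparametric estimates of low bias. arXiv:1008.0127.
\end{thebibliography}

\end{document}
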